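\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{rem}[theo]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal M}
\newcommand{\ind}{\mathbf 1}
\newcommand{\id}{\operatorname{id}}
\newenvironment{proof}{\par\noindent\textbf{Proof:}}{\hfill$\square$\par\medskip}

\begin{document}

\title{\bf Identification in a Nonparametric Transformation Model with Fixed Effects in Location and Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The heteroscedastic transformation model is studied when the regressors are unobserved and each unit is measured a fixed number of times. Depending on the tail bound imposed on the location effect, either five measurements identify the whole model or no finite number identifies even the transformation. The boundary between the two cases is determined exactly. For bounded effects and any fixed number of at least six measurements on $n$ units, the minimax rate for the transformation is $\log\log n/\log n$.
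\end{abstract}

\section{Introduction}

Suppose that a unit is measured $T$ times and that the measurements satisfy
\begin{equation}\label{model}
h(Y_t)=\alpha+\sigma\eps_t,\qquad t=1,\dots,T,
\end{equation}
where the errors $\eps_t$ are independent, identically distributed and independent of the unit effects $\alpha\in\R$ and $\sigma>0$. Only $Y_1,\dots,Y_T$ are observed. Does their joint distribution determine the increasing function $h$, the error distribution and the distribution of $(\alpha,\sigma)$, if none of the three belongs to a parametric family?

When $\alpha$ and $\sigma$ are functions of an observed regressor, one measurement is enough. This was shown for constant $\sigma$ by \citet{Hor}, \citet{EHN} and \citet{CKC}, and for varying $\sigma$ by \citet{Kla}. \citet{Klb} constructed an estimator that attains the parametric rate on suitable compact sets. These arguments differentiate the conditional distribution function with respect to a regressor, so they are not available in (\ref{model}). Units with their own unexplained level and variability are nevertheless common. They appear in the incidental parameter problem of \citet{NS}, in the analysis of transformed dietary intakes \citep{NCDF} and, with known $h$, in panel quantile regression \citep{MS}. Results for panels with an unknown transformation mostly concern a single additive effect, and they use either a known error distribution \citep{Hon,HL} or regressors that vary over time \citep{Abr,BMP}. The closest result is that of \citet{Fre}, who treats $R$ interactive location effects with $2R+1$ periods. He assumes that the effects are complete for blocks of measurements, and his model has no scale effect.

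Here it is shown that five measurements identify model (\ref{model}) if $\alpha$ has an exponential moment, apart from two explicit degenerate cases. No densities, derivatives or completeness conditions are assumed. If the characteristic function of the errors has no interval of zeros, seven measurements suffice without any tail condition. Conditions of this kind look technical, but they cannot be omitted. Under a bound $E\exp(cW(|\alpha|))<\infty$, five measurements suffice when $\int_1^\infty W(x)x^{-2}dx$ diverges. When it converges, no finite number identifies $h$, even if the error distribution is known and $h$ and the error density are smooth. The mechanism behind this failure also governs estimation in the identified case, where the minimax rate turns out to be $\log\log n/\log n$. These results appear to be new.

Several of the tools are known. Recovering a mixture from conditionally independent blocks by spectral theory goes back to \citet{HS}; see \citet{AMR} and \citet{VS} for finite mixtures. The use of one further measurement to exclude arbitrary competitors is a flat extension argument in the sense of \citet{CF}. The group argument in Section \ref{group} is that of \citet{Lea,Leb}. Counterexamples built from compactly supported characteristic functions are classical for untransformed sums \citep[Section XV.2]{Fel}. Moment matching gives the rate $\log\log n/\log n$ for the mixing distribution in a normal location mixture \citep{WY}. The new ingredients are the completeness of two measurements for both effects, a quantitative version of the identification argument, and a construction that hides a nonlinear transformation from units of many different scales at once.

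The model is unchanged if $(h,\alpha,\sigma)$ is replaced by $(ah+b,a\alpha+b,a\sigma)$ with $a>0$. Versions related in this way are called equivalent. One of them is singled out by the constraints
\begin{equation}\label{norm}
h(0)=0,\qquad h(1)=1.
\end{equation}

Section \ref{idea} gives the assumptions, develops the argument and states the results. Section \ref{concl} concludes. The Appendix contains two auxiliary results and the proofs.

\section{The Idea and the Results}\label{idea}

Let $F_\eps$ be the distribution function of the errors and $Q$ the distribution of $\theta=(\alpha,\sigma)$. The triple $S=(h,F_\eps,Q)$ is called a structure, and $P_S^T$ denotes the resulting distribution of $(Y_1,\dots,Y_T)$. The class $\M$ consists of all structures with the following two properties.
\begin{enumerate}[label=(\textbf{A\arabic*})]
\item\label{A1} $h$ is an increasing homeomorphism of $\R$, and $Q$ is a distribution on $\R\times(0,\infty)$.
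\item\label{A2} The errors are i.i.d.\ and independent of $\theta$, with mean zero and variance one. The function $F_\eps$ is continuous and strictly increasing on $\R$.
\end{enumerate}
A structure $S$ is identified in a class from $T$ measurements if every $\tilde S$ in that class with $P_{\tilde S}^T=P_S^T$ is equivalent to $S$. The next assumption excludes two cases in which even infinitely many measurements would not help. It holds whenever $Q$ is not concentrated on a line.
\begin{enumerate}[label=(\textbf{A\arabic*}),start=3]
\item\label{A3} There are no constants $c,d$ with $\alpha=c+d\sigma$ almost surely. If $\sigma$ is almost surely constant, then $\alpha$ is not concentrated on a lattice $c+d\Z$.
\end{enumerate}
An increasing concave function $W:[0,\infty)\to[0,\infty)$ is called a weight if $W(x)/\log x\to\infty$ as $x\to\infty$ and $s\mapsto W(e^s)$ is convex. Examples are $x^\beta$ with $0<\beta\le1$ and $x/\log(e^2+x)$. A weight is subadditive, and $W(x)/x$ is nonincreasing. Put
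$$I(W)=\int_1^\infty\frac{W(x)}{x^2}\,dx.$$
The last two assumptions are alternatives to each other.
\begin{enumerate}[label=(\textbf{A\arabic*}),start=4]
\item\label{A4} $E\exp(cW(|\alpha|))<\infty$ for some $c>0$.
\item\label{A5} The characteristic function $\varphi$ of $\eps_1$ does not vanish on any open interval.
\end{enumerate}
The corresponding subclasses of $\M$ are denoted by $\M_W$ and $\M_\varphi$.

\subsection{From Five Measurements to Infinitely Many}

Given $\theta$, the measurements are independent with distribution function
$$F_\theta(y)=F_\eps\Big(\frac{h(y)-\alpha}{\sigma}\Big).$$
The first aim is to recover the law $\Pi$ of the random function $F_\theta$. For bounded measurable $w$, put $\ell_w=E[w(Y_1,Y_2)\mid\theta]$. Although $\ell_w$ is unknown, the quantities
\begin{align}
E[\ell_v\ell_w]&=E[v(Y_1,Y_2)w(Y_3,Y_4)],\label{gram}\\
E[\ell_v\ell_wF_\theta(y)]&=E[v(Y_1,Y_2)w(Y_3,Y_4)\ind\{Y_5\le y\}]\nonumber
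\end{align}
are determined by $P_S^5$. The decisive point is that the functions $\ell_w$ are dense in $L^2(Q)$. Functions of one measurement cannot achieve this in general: with normal errors, adding normal noise to $\alpha$ has the same effect on $Y_1$ as increasing $\sigma$. Lemma \ref{complete} shows that two measurements do achieve it under \ref{A4} with $I(W)=\infty$, whatever the error distribution.

Apply the Gram--Schmidt procedure for the form (\ref{gram}) to the constant $1$ and the indicators of rectangles with rational corners, discarding elements of norm zero. Call the result $w_0=1,w_1,\dots$. Then the $\ell_{w_i}$ form an orthonormal basis, in which multiplication by $F_\theta(y)$ has the matrix
$$M(y)_{ij}=E[w_i(Y_1,Y_2)w_j(Y_3,Y_4)\ind\{Y_5\le y\}].$$
Consequently,
\begin{equation}\label{allmoments}
E[F_\theta(y_1)\cdots F_\theta(y_m)]=\big(M(y_1)\cdots M(y_m)\big)_{00}\qquad\text{for every }m,
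\end{equation}
and these moments determine $\Pi$.

\subsection{Uniqueness of the Transformation Function}\label{group}

Assume \ref{A3} and draw $F_1,F_2,\dots$ independently from $\Pi$. Almost surely $F_i=F_{\theta_i}$ for a sequence $(\theta_i)$ that is dense in the support of $Q$. Let $\Gamma$ be the group generated by the maps $F_i^{-1}\circ F_j$. With $a_i(z)=\alpha_i+\sigma_iz$, one has
$$h\circ F_i^{-1}\circ F_j\circ h^{-1}=a_i\circ a_j^{-1},$$
so that $h\Gamma h^{-1}$ consists of affine maps.

This group contains arbitrarily small nontrivial translations. If all $\sigma_i$ are equal, this holds because the $\alpha_i$ do not lie in a lattice. Otherwise the group contains a map $d$ with slope less than one and fixed point $c$. If every $a_i\circ a_j^{-1}$ fixed $c$, then $(c-\alpha_i)/\sigma_i$ would not depend on $i$, contrary to \ref{A3}. Hence some element does not commute with $d$. Its commutator with $d$ is a nontrivial translation, and conjugation by powers of $d$ makes this translation arbitrarily small.

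Thus there are $\tau_k\in\Gamma$ without fixed points such that $\tau_k(0)\searrow0$. For any such sequence, $h\circ\tau_k\circ h^{-1}$ is affine and has no fixed point. It is therefore the translation by $h(\tau_k(0))-h(0)$. Counting steps gives, under (\ref{norm}),
\begin{equation}\label{formula}
h(y)=\lim_{k\to\infty}\frac{\max\{m\in\Z:\tau_k^m(0)\le y\}}{\max\{m\in\Z:\tau_k^m(0)\le1\}}.
\end{equation}
If $\tilde S\in\M$ leads to the same $\Pi$, then almost surely $\tilde h\Gamma\tilde h^{-1}$ consists of affine maps as well, and the normalized $\tilde h$ satisfies (\ref{formula}) with the same $\tau_k$. Finally, $\alpha$ and $\sigma$ are the mean and standard deviation of $h$ under $F_\theta$, and $F_\eps$ is its standardized distribution. So $\Pi$ determines $S$ up to equivalence within $\M$.

\subsection{The Limits of a Fixed Number of Measurements}

The last argument rests on matching quantiles. For an infinite measure, quantiles are defined only up to a shift, and this small freedom destroys uniqueness. Lemma \ref{gadget} provides a nonlinear map $\phi$ and a periodic perturbation $\chi$ of the identity with the following property. If the errors have the form $\chi(e_t)$, then applying $\phi$ to the measurements amounts to changing $\alpha$ and shifting all $e_t$ by a constant that depends on the scale of the unit. A shift by a multiple of the period can be absorbed in $\alpha$. When the density of $e_t$ is wide and smooth, finitely many measurements hardly distinguish the actual shift from a random multiple of the period. If $I(W)<\infty$, the two can be made exactly indistinguishable.

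\begin{theo}\label{main}
Let $W$ be a weight.
\begin{enumerate}[label=\alph*)]
\item If $I(W)=\infty$, every $S\in\M_W$ that fulfils \ref{A3} is identified in $\M_W$ from five measurements, and in $\M$ from six. Under (\ref{norm}), $h$ is given by (\ref{allmoments}) and (\ref{formula}).
\item If $I(W)<\infty$, then for every $T$ there are $S,\tilde S\in\M_W$ that fulfil \ref{A3} and $P_S^T=P_{\tilde S}^T$, while $h$ is the identity and $\tilde h$ is a non-affine $C^\infty$ diffeomorphism. Both structures have the same positive $C^\infty$ error density. Moreover, $Q$ and $\tilde Q$ can be chosen in any given nonempty weakly open set of distributions.
\item Every $S\in\M_\varphi$ that fulfils \ref{A3} is identified in $\M_\varphi$ from seven measurements, and in $\M$ from eight.
\item If $S\in\M_W$ violates \ref{A3}, there is $\tilde S\in\M_W$ such that $P_S^T=P_{\tilde S}^T$ for all $T$ and $\tilde h\circ h^{-1}$ is not affine.
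\end{enumerate}
\end{theo}

For example, five measurements suffice under $Ee^{c|\alpha|}<\infty$, and no finite number suffices under $Ee^{c|\alpha|^\beta}<\infty$ with $\beta<1$.

To describe the accuracy that can be reached in the identified case, let $\mathcal C_L$ be the class of all $S\in\M$ such that (\ref{norm}) holds, $h$ and $h^{-1}$ are $L$-Lipschitz, the errors have a density with
$$L^{-1}e^{-Lz^2}\le f_\eps(z)\le Le^{-|z|/L}\qquad\text{for all }z,$$
and $Q$ is concentrated on $[-L,L]\times[L^{-1},L]$ with $\det\operatorname{Cov}(\theta)\ge L^{-1}$. The last condition keeps $Q$ away from the cases excluded by \ref{A3}.

\begin{theo}\label{rate}
There is a constant $L_0$ with the following property. For $L\ge L_0$, $R\ge1$ and $T\ge6$ there are $c,C>0$ such that, for all large $n$,
$$c\,\frac{\log\log n}{\log n}\le\inf_{\hat h}\sup_{S\in\mathcal C_L}E_S\sup_{|y|\le R}|\hat h(y)-h(y)|\le C\,\frac{\log\log n}{\log n}.$$
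The infimum is over all estimators based on $n$ independent units. The lower bound holds for every $T\ge1$, and the upper bound is attained by a minimum distance estimator.
\end{theo}

The proofs are given in Sections \ref{proofmain} and \ref{proofrate}. Two remarks relate the results to the model with observed regressors and discuss the number of measurements.

\begin{rem}\upshape
\begin{enumerate}[label=\alph*)]
\item Suppose that only continuously differentiable transformations with positive derivative are admitted, as in \citet{Kla}. Then the uniqueness statements in parts a) and c) of Theorem \ref{main} hold whenever $\sigma$ is not constant. Indeed, $\phi=\tilde h\circ h^{-1}$ conjugates the contraction $d$ of Section \ref{group}, with slope $s$, to an affine map. Differentiating at $c$ shows that this map has slope $s$ too. Hence
$$\phi(z)-\phi(c)=s^{-k}\{\phi(c+s^k(z-c))-\phi(c)\}\longrightarrow\phi'(c)(z-c).$$
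\item Suppose that a regressor $X$ is observed and that the errors are independent of $(X,\theta)$. In part a) of Theorem \ref{main}, the joint distribution of $(X,\theta)$ is then identified as well, since $P(X\in A\mid\theta)$ is determined by its inner products with the $\ell_w$.
\end{enumerate}
\end{rem}

\begin{rem}\label{three}\upshape
It is not claimed that five is the smallest possible number. However, the recovery of $\Pi$ does not use that the errors have full support, and in that generality three measurements are not enough. Let $G_p$ be the mixture of the uniform distributions on $(0,1)$ and $(1,2)$ with weights $p$ and $1-p$. Giving $p$ the values $0,\frac12,1$ with probabilities $\frac16,\frac23,\frac16$ yields a heteroscedastic model with uniform errors. Giving $p$ the values $\frac12\pm\frac1{\sqrt{12}}$ with equal probabilities yields the same first three moments of $p$, hence the same distribution of $(Y_1,Y_2,Y_3)$. In the second case the two distribution functions do not meet on $(0,2)$. Their quantile map has no fixed point and is therefore conjugate to a translation. So the second model is a homoscedastic transformation model on $(0,2)$.
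\end{rem}

\section{Conclusion and Outlook}\label{concl}

Repeated measurements can replace observed regressors in identifying the heteroscedastic transformation model, and the transformation can again be written down explicitly. Theorem \ref{main} gives the exact non-degeneracy condition and the exact tail condition for this. They cannot replace regressors in estimation: by Theorem \ref{rate}, the rate is logarithmic for every fixed number of measurements from six on. The end of Section \ref{lower} shows that bounding finitely many derivatives of $h$ and $f_\eps$ does not give a polynomial rate either.

Two questions remain open. The first is whether fewer than five measurements suffice in Theorem \ref{main}\,a). The second is which smoothness restrictions on the distribution of the effects allow polynomial rates, since the least favourable effects constructed here are discrete.

\appendix

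\section{Uniqueness of Measures and of Mixtures}

The first lemma restates two classical theorems in the form needed below.

\begin{lemma}\label{qa}
Let $W$ be a weight.
\begin{enumerate}[label=\alph*)]
\item Let $I(W)=\infty$. If a signed measure $\nu$ on $\R$ satisfies $\int e^{cW(|x|)}d|\nu|<\infty$ for some $c>0$ and all its moments vanish, then $\nu=0$.
\item Let $I(W)<\infty$. For every $s>0$ there is a positive $C^\infty$ probability density $\kappa$ whose characteristic function vanishes outside $[-s,s]$ and which satisfies $\kappa(x)\le Ce^{-cW(|x|)}$ for some $c,C>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) The sequence $B_j=\sup_{x\ge1}x^je^{-cW(x)}$ is log-convex. The $j$th derivative of the Fourier transform of $\nu$ is bounded by $CB_j$ and vanishes at zero. By the Denjoy--Carleman theorem \citep[Theorem 19.11]{Rud}, such a function is zero if
$$\int_1^\infty r^{-2}\log\sup_j(r^j/B_j)\,dr=\infty.$$
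For $r\ge1$, let $p\ge0$ be a subgradient of $s\mapsto cW(e^s)$ at $\log r$, and put $j=\lfloor p\rfloor$. For $x\ge1$ one has $x^je^{-cW(x)}\le x^pe^{-cW(x)}\le r^pe^{-cW(r)}$. Hence $r^j/B_j\ge e^{cW(r)}/r$, and the integral diverges.

b) Since $W(x)/x$ is nonincreasing and $I(W)<\infty$, the theorem of \citet{Ing} gives a nonzero compactly supported function $u$ whose Fourier transform satisfies $|\hat u(x)|\le Ce^{-W(|x|)}$. The function $\hat u$ is entire, so $|\hat u|^2*\ind_{[-1,1]}$ is positive and smooth. It has a compactly supported Fourier transform and is $O(e^{-2W(|x|)})$. Normalize and dilate it, using $W(ax)\ge aW(x)$ for $0<a\le1$.
\end{proof}

For a distribution function $F$ and a bounded measurable $w$ on $\R^k$, write $\ell_w(F)=\int w\,dF^{\otimes k}$. The law $\Pi$ of a random distribution function is called $k$-complete if these functions are dense in $L^2(\Pi)$. The next lemma is a Hilbert space version of the spectral and flat extension arguments cited in the introduction.

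\begin{lemma}\label{mixture}
Let $\Pi$ be $k$-complete and $\int F^{\otimes T}d\Pi=\int F^{\otimes T}d\tilde\Pi$. If $T\ge2k+1$ and $\tilde\Pi$ is $k$-complete, or if $T\ge2k+2$, then $\Pi=\tilde\Pi$.
\end{lemma}

\begin{proof}
The inner products of the $\ell_w$ involve $2k$ measurements. Hence $\ell_w\mapsto\ell_w$ extends to an isometry $U:L^2(\Pi)\to L^2(\tilde\Pi)$ with $U1=1$. Let $M_y$ and $\tilde M_y$ denote multiplication by $F(y)$ in the two spaces. The numbers $\langle M_y\ell_v,\ell_w\rangle$ involve $2k+1$ measurements, so $M_y=U^*\tilde M_yU$. Thus $UM_yf$ is the orthogonal projection of $\tilde M_yUf$ onto the range of $U$.

In the first case $U$ is onto. In the second case $\|M_yf\|=\|\tilde M_yUf\|$ for $f=\ell_w$, and hence for all $f$. In both cases $UM_y=\tilde M_yU$. It follows that
$$\int F(y_1)\cdots F(y_m)\,d\Pi=\langle M_{y_1}\cdots M_{y_m}1,1\rangle=\int F(y_1)\cdots F(y_m)\,d\tilde\Pi$$
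for all $m$ and $y_1,\dots,y_m$. These moments determine the joint law of the bounded variables $F(y)$, $y\in\mathbb Q$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{proofmain}

\subsection{Parts a), c) and d)}

Parts a) and c) follow from Lemma \ref{mixture}, Section \ref{group} and the next lemma.

\begin{lemma}\label{complete}
If $S\in\M_W$ and $I(W)=\infty$, then $\Pi$ is $2$-complete. If $S\in\M_\varphi$, then $\Pi$ is $3$-complete.
\end{lemma}

\begin{proof}
Write $z_t=h(y_t)$ and $D=|\eps_1-\eps_2|$, which is almost surely positive. The function $\zeta\mapsto ED^\zeta$ is continuous on $0\le\operatorname{Re}\zeta\le1$, holomorphic in the interior and not identically zero. By the reflection principle it cannot vanish on an interval of the imaginary axis. So
\begin{equation}\label{mellin}
ED^{ir}\ne0\qquad\text{for a dense set of }r\in\R.
\end{equation}
Let $b\in L^2(Q)$ be orthogonal to all $\ell_w$, and let $d\nu=b\,dQ$. It has to be shown that $\nu=0$.

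In the first case, the Cauchy--Schwarz inequality gives $\int e^{cW(|\alpha|)}d|\nu|<\infty$ for some $c>0$. In particular, $\nu_j(A)=\int\alpha^j\ind_A(\sigma)\,d\nu$ defines a finite signed measure for every $j\ge0$. Suppose that $\nu_l=0$ for all $l<j$. The choice $w=\exp(i(s+\omega)z_1-isz_2)$ gives
$$\int e^{i\omega\alpha}\varphi(\sigma(s+\omega))\varphi(-\sigma s)\,d\nu=0.$$
By the induction hypothesis, $e^{i\omega\alpha}$ may be replaced by $e^{i\omega\alpha}-\sum_{l<j}(i\omega\alpha)^l/l!$, whose modulus is at most $|\omega\alpha|^j/j!$. Divide by $(i\omega)^j/j!$ and let $\omega\to0$. Dominated convergence yields
$$\int|\varphi(\sigma s)|^2\,d\nu_j(\sigma)=0\qquad\text{for all }s.$$
So the $\nu_j$-mixture of the distributions of $\sigma(\eps_1-\eps_2)$ is zero. Integrating $|x|^{ir}$ against it gives $ED^{ir}\int\sigma^{ir}d\nu_j=0$, and (\ref{mellin}) implies $\nu_j=0$. Therefore all moments of $\nu(\cdot\times A)$ vanish for every Borel set $A$, and Lemma \ref{qa}\,a) gives $\nu=0$.

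In the second case, take $w=|z_1-z_2|^{ir}e^{isz_3}$. By (\ref{mellin}) and continuity,
$$E[\sigma^{ir}\varphi(\sigma s)e^{is\alpha}b]=0\qquad\text{for all }r,s.$$
Hence $\varphi(\sigma s)E[e^{is\alpha}b\mid\sigma]=0$ almost surely for each $s$. With a regular conditional distribution, this holds almost surely for all rational $s$, and so for all $s$. Since $\varphi$ is nonzero on a dense set, almost surely $E[e^{is\alpha}b\mid\sigma]=0$ for all $s$. Thus $b=0$.
\end{proof}

For part d), suppose first that $\alpha=c+d\sigma$. Put $\phi(z)=A\sqrt z$ for $z\ge0$ and $\phi(z)=-B\sqrt{-z}$ for $z<0$, where $A,B>0$ are chosen so that $\phi(d+\eps_1)$ has mean zero and variance one. Then
$$\phi(h(Y_t)-c)=\sqrt\sigma\,\phi(d+\eps_t),$$
which is a structure with location effect zero. If instead $\sigma$ is constant and $\alpha\in c+d\Z$ with $d>0$, put $\phi(z)=z+\frac d{4\pi}\sin(2\pi z/d)$. Then $\phi(h(Y_t)-c)=\alpha-c+\phi(\sigma\eps_t)$, and standardizing the last term gives a structure in $\M_W$.

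\subsection{Two Structures with Different Transformations}\label{construction}

Let $J\ge2$, let $N_1,\dots,N_J$ be distinct primes, and put
$$N=N_1\cdots N_J,\qquad\Delta_j=\frac{N^2}{N_j},\qquad b_j(e)=\frac{e-j/J}{N_j}.$$

\begin{lemma}\label{gadget}
There are increasing $C^\infty$ diffeomorphisms $\phi,\chi$ of $\R$ with the following properties. The function $\phi-\id$ is $N$-periodic, vanishes on $\Z$ and is not identically zero. The function $\chi-\id$ is $N^2$-periodic. For all $e\in\R$ and $j=1,\dots,J$,
\begin{equation}\label{key}
\phi\big(b_j(\chi(e))\big)=b_j\big(\chi(e+\Delta_j)-\Delta_j\big).
\end{equation}
\end{lemma}

\begin{proof}
Fix a nonzero $C^\infty$ function $v$ with support in $(0,1/(JN))$. For $c\in\mathbb C$, let $\psi_c$ be the time-one map of the vector field
$$z\longmapsto\sum_{m\in\Z}\operatorname{Re}\big(ce^{2\pi im/N}\big)\,v(z-m).$$
On $(m,m+1/(JN))$, this map is the flow of $v(\cdot-m)$ at time $\operatorname{Re}(ce^{2\pi im/N})$. Outside these intervals it is the identity. Hence
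\begin{equation}\label{rules}
\psi_c\circ\psi_{c'}=\psi_{c+c'},\qquad\psi_c(z+r)-r=\psi_{c\exp(2\pi ir/N)}(z)\quad\text{for }r\in\Z.
\end{equation}
The map $b_k^{-1}\circ\psi_c\circ b_k$ moves only points of $k/J+(0,1/J)+\Z$. These sets are disjoint for $k=1,\dots,J$, so maps with different $k$ commute. Let $\chi$ be the composition of the maps $b_k^{-1}\circ\psi_{c_k}\circ b_k$, with $c_1,\dots,c_J$ still to be chosen, and let $\phi=\psi_1$.

By the first rule in (\ref{rules}), composing $\chi$ with $b_j^{-1}\circ\phi\circ b_j$ replaces $c_j$ by $c_j+1$ and leaves the other coefficients unchanged. By the second rule, if $\Delta$ is a multiple of $N$, passing from $\chi$ to $\chi(\cdot+\Delta)-\Delta$ multiplies each $c_k$ by $\exp(2\pi i\Delta/(NN_k))$. For $\Delta=N^2$ all factors equal one, which gives the periodicity. For $\Delta=\Delta_j$ the factor is $\exp(2\pi iN/(N_jN_k))$. It equals one if $k\ne j$. If $k=j$, it is a number $\zeta_j\ne1$, because $N_j^2$ does not divide $N$. The choice $c_j=1/(\zeta_j-1)$ gives $\zeta_jc_j=c_j+1$, which is (\ref{key}).
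\end{proof}

Fix a distribution $Q_0$ with positive masses $p_j$ at points $(\alpha_j,\sigma_j)$, where $\sigma_j=\lambda/N_j$ for some $\lambda>0$. Consider the following independent random variables:
\begin{itemize}
\item an index $K$ with $P(K=j)=p_j$;
\item i.i.d.\ variables $\xi_t$ with mean zero, variance one and a positive $C^\infty$ density;
\item variables $U_j$ with values in $N^2\Z+\Delta_j$ and $\tilde U_j$ with values in $N^2\Z$.
\end{itemize}
For small $\delta>0$, let $n_j$ be a point of $N^2\Z$ nearest to $\alpha_j/(\delta\sigma_j)$. Put $h=\id$ and $\tilde h(y)=\lambda\delta\,\phi(y/(\lambda\delta))$, and define $Y_t$ and $\tilde Y_t$ by
\begin{align*}
h(Y_t)&=\lambda\delta\,b_K\big(\chi(n_K+U_K-\Delta_K+\xi_t/\delta)\big),\\
\tilde h(\tilde Y_t)&=\lambda\delta\,b_K\big(\chi(n_K+\tilde U_K+\xi_t/\delta)-\Delta_K\big).
\end{align*}
Write $\delta\chi(\xi_t/\delta)=\mu_\delta+s_\delta\eps_t$ with standardized $\eps_t$. These errors have a positive $C^\infty$ density. Since $\chi-\id$ is bounded, $\mu_\delta=O(\delta)$ and $s_\delta=1+O(\delta)$. Multiples of $N^2$ can be taken out of $\chi$, so both equations have the form (\ref{model}). The effects in the first one are
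\begin{equation}\label{effects}
\begin{aligned}
\alpha&=\sigma_K\{\delta(n_K+U_K-\Delta_K-K/J)+\mu_\delta\}=\alpha_K+\sigma_K\delta U_K+O(\delta),\\
\sigma&=s_\delta\sigma_K.
\end{aligned}
\end{equation}
Those in the second one are obtained by replacing $U_K$ with $\tilde U_K$. This defines two structures $S,\tilde S\in\M$ with the same error distribution.

By (\ref{key}), $\tilde h(Y_t)$ is given by the formula for $\tilde h(\tilde Y_t)$ with $U_K$ in place of $\tilde U_K$. Writing $\mathcal L$ for distributions, the total variation distance therefore satisfies
\begin{equation}\label{tv}
\|P_S^T-P_{\tilde S}^T\|\le\max_j\big\|\mathcal L\big((\delta U_j+\xi_t)_{t\le T}\big)-\mathcal L\big((\delta\tilde U_j+\xi_t)_{t\le T}\big)\big\|.
\end{equation}

\subsection{Part b)}

By Lemma \ref{qa}\,b), the $\xi_t$ can be chosen so that their characteristic function $\varphi_\xi$ vanishes outside some interval $[-s_0,s_0]$. Let $\kappa$ be a density from the same lemma whose characteristic function $\hat\kappa$ vanishes outside $[-\pi/N^2,\pi/N^2]$. For any $\Delta$ and $|s|<\pi/N^2$, Poisson summation gives
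$$N^2\sum_{u\in N^2\Z+\Delta}\kappa(u)e^{isu}=\sum_{l\in\Z}\hat\kappa\Big(s+\frac{2\pi l}{N^2}\Big)e^{-2\pi il\Delta/N^2}=\hat\kappa(s).$$
So one may let $U_j$ and $\tilde U_j$ take each point $u$ of their respective lattices with probability $N^2\kappa(u)$. Their characteristic functions then agree on $(-\pi/N^2,\pi/N^2)$.

The characteristic function of $(\delta U_j+\xi_t)_{t\le T}$ is
$$Ee^{i\delta(s_1+\dots+s_T)U_j}\prod_{t=1}^T\varphi_\xi(s_t).$$
If $\delta Ts_0<\pi/N^2$, it does not change when $U_j$ is replaced by $\tilde U_j$. Thus (\ref{tv}) gives $P_S^T=P_{\tilde S}^T$.

Assumption \ref{A4} holds for both structures by the decay of $\kappa$ and the subadditivity of $W$. Assumption \ref{A3} holds because $\sigma$ is not constant and $\alpha$ is not a function of $\sigma$. By (\ref{effects}), $Q$ and $\tilde Q$ converge weakly to $Q_0$ as $\delta\to0$. Finally, the admissible $Q_0$ are weakly dense. Indeed, the ratio of consecutive primes tends to one, so for large $\lambda$ any finite set of positive numbers is approximated by numbers $\lambda/N_j$.\hfill$\square$

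\section{Proof of Theorem \ref{rate}}\label{proofrate}

\subsection{The Lower Bound}\label{lower}

Use Section \ref{construction} with standard normal $\xi_t$, $\lambda=1$, $(N_1,N_2,N_3)=(2,3,5)$, $(\alpha_1,\alpha_2,\alpha_3)=(0,0,1)$ and $p_j=1/3$. The three atoms of $Q_0$ are not collinear. Let $m$ be a large integer and $\delta=1/(AmN^2)$, where $A$ is a large fixed integer.

For each $j$, let $u_0<\dots<u_m$ be the first $m+1$ nonnegative points of $N^2\Z\cup(N^2\Z+\Delta_j)$. They belong alternately to the two lattices. The divided difference weights $\omega_i=\prod_{l\ne i}(u_i-u_l)^{-1}$ alternate in sign and satisfy $\sum_i\omega_iu_i^r=0$ for $0\le r<m$. Let $U_j$ and $\tilde U_j$ have probabilities proportional to $|\omega_i|$ on the points with odd and even index, respectively. Then $\delta U_j$ and $\delta\tilde U_j$ lie in $[0,1/A]$ and have the same moments of all orders below $m$.

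By (\ref{effects}), $\det\operatorname{Cov}(\theta)$ is bounded away from zero in both structures when $A$ and $m$ are large. The derivatives of $\phi$ and $\chi$ are bounded above and away from zero, so $\tilde h$ is bi-Lipschitz and $ce^{-z^2}\le f_\eps(z)\le Ce^{-|z|}$ with absolute constants. Since $1/\delta$ is an integer, $\tilde h$ satisfies (\ref{norm}). Hence $S,\tilde S\in\mathcal C_{L_0}$ for an absolute constant $L_0$, and
$$\sup_{0\le y\le1}|\tilde h(y)-h(y)|=\delta\sup_z|\phi(z)-z|\ge c/m.$$

The sample mean is sufficient in the normal location model. So the right-hand side of (\ref{tv}) compares two mixtures of the distributions $N(\sqrt T\,u,1)$, $0\le u\le1$. Their densities relative to $N(0,1)$ are $\sum_rH_r(x)T^{r/2}u^r/r!$, where the Hermite polynomial $H_r$ has $L^2$ norm $\sqrt{r!}$. For large $m$, this gives
$$\|P_S^T-P_{\tilde S}^T\|\le\sum_{r\ge m}\frac{T^{r/2}}{\sqrt{r!}}\le m^{-m/4}.$$
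Take $m=\lceil5\log n/\log\log n\rceil$. For large $n$, the distributions of the two samples of $n$ units are then within total variation distance $1/2$. By Le Cam's two-point bound, every estimator has risk at least $c/(4m)$ at one of the two structures.

The function $v$ in Lemma \ref{gadget} may be multiplied by $\delta^k$ without affecting (\ref{key}). Then the derivatives of $\tilde h$ and $f_\eps$ of orders $1,\dots,k$ stay bounded, and the same argument gives a lower bound of order $(\log\log n/\log n)^{k+1}$.

\subsection{The Upper Bound}

Let $\mathcal V$ consist of the intersections of $\{y_1>y_2,\ y_3>y_4\}$ with products of intervals in $\R^6$, and put $\rho(P,P')=\sup_{V\in\mathcal V}|P(V)-P'(V)|$. The main task is to find constants $C_0,C$ such that, for all $S,\tilde S\in\mathcal C_L$ and all large integers $m$,
\begin{equation}\label{stab}
\rho(P_S^6,P_{\tilde S}^6)\le m^{-C_0m}\quad\Longrightarrow\quad\sup_{|y|\le R}|\tilde h(y)-h(y)|\le C/m.
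\end{equation}
Constants may depend on $L$ and $R$, but not on $S$, $\tilde S$ or $m$.

Put $Z_t=h(Y_t)$ under both structures, and let $\phi=\tilde h\circ h^{-1}$ from now on. This map is uniformly bi-Lipschitz and fixes $0$ and $1$. The conditional distribution functions of $Z_t$ are
$$G_\theta(z)=F_\eps\Big(\frac{z-\alpha}\sigma\Big)\qquad\text{and}\qquad\tilde G_\theta(z)=\tilde F_\eps\Big(\frac{\phi(z)-\alpha}\sigma\Big).$$
On $\{\sigma\ge1/(2L)\}$ both are Lipschitz in $\theta$, uniformly in $z$, by the upper bound on the densities. Under both structures, $P(|Z_t|\ge x)\le Ce^{-cx}$. The size of a polynomial will mean the sum of the moduli of its coefficients.

\medskip\noindent\textbf{Step 1: unbiased estimation from two measurements.}
Let $p(\theta)$ be a polynomial of degree at most $m$ and size at most $C^m$. It is claimed that $p(\theta)=E_S[w(Z_1,Z_2)\mid\theta]$, where $w$ is the product of $\ind\{z_1>z_2\}$ and a polynomial of degree at most $m$ and size at most $m^{Cm}$.

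Put $D=|\eps_1-\eps_2|$ and $\gamma_{lj}=E[\eps_1^lD^j\ind\{\eps_1>\eps_2\}]$. Then
\begin{equation}\label{tri}
E_S[Z_1^i(Z_1-Z_2)^j\ind\{Z_1>Z_2\}\mid\theta]=\sum_{l=0}^i\binom il\gamma_{lj}\,\alpha^{i-l}\sigma^{j+l}.
\end{equation}
One has $\gamma_{0j}=ED^j/2\ge c$ for all $j$, because $ED^2=2$ and $f_\eps$ is bounded. For $l+j\le m$, splitting at $|\eps_1|=m^2$ and using the Cauchy--Schwarz inequality gives
$$|\gamma_{lj}|\le m^{2l}\gamma_{0j}+(Cm)^me^{-cm^2}.$$
Hence $\binom il|\gamma_{lj}|/\gamma_{0j}\le B^l$ for $i+j\le m$, with $B=Cm^3$. Solve (\ref{tri}) for $\alpha^i\sigma^j$. By induction on $i$, this monomial is represented by a polynomial of size at most $C2^m(2B)^i$. This proves the claim.

\medskip\noindent\textbf{Step 2: three localizing polynomials.}
The triangle formed by three independent copies of $\theta$ has bounded area, and its expected squared area is $\frac32\det\operatorname{Cov}(\theta)$. So its area exceeds a positive constant with probability bounded away from zero. Cover $[-L,L]\times[L^{-1},L]$ by squares with a small fixed side length $\eta$. There are three of them, $A_1,A_2,A_3$, such that $Q(A_i)\ge c$ and every triangle with one vertex in each enlarged square $A_i'=A_i+[-\eta,\eta]^2$ has area at least $c$. It may be assumed that $\sigma\ge1/(2L)$ on each $A_i'$.

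Let $r$ be the largest odd integer not exceeding $m/4$, let $\mathrm T_r$ be the Chebyshev polynomial of degree $r$, and put $L'=2L+1$. Let $k(x)$ be the multiple of $(\mathrm T_r(x/L')/x)^2$ with $\int_{-L'}^{L'}k^2=1$. This is a polynomial of degree at most $m/2$ and size at most $C^m$. Since $|\mathrm T_r(x)|=|\sin(r\arcsin x)|$ on $[-1,1]$, the integrals of $k^2$ and $x^2k^2$ before normalization have orders $r^3$ and $r$. Therefore
$$\int_{-L'}^{L'}x^2k(x)^2dx\le Cm^{-2}.$$
With $p_{\theta'}(\theta)=k(\alpha-\alpha')k(\sigma-\sigma')$, Fubini's theorem gives, for large $m$,
$$\int_{A_i'}\int p_{\theta'}^2\,dQ\,d\theta'\ge c,\qquad\int_{A_i'}\Big(1+m^2\int p_{\theta'}^2|\theta-\theta'|^2dQ\Big)d\theta'\le C.$$
At some point $\theta'=\theta_i\in A_i'$, the second integrand is at most a constant times the first. Rescaling $p_{\theta_i}$ yields a polynomial $p_i$ of degree at most $m$ and size at most $C^m$ with
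\begin{equation}\label{local}
\int p_i^2\,dQ=1,\qquad\int p_i^2|\theta-\theta_i|^2\,dQ\le Cm^{-2}.
\end{equation}

\medskip\noindent\textbf{Step 3: transfer to $\tilde S$.}
Let $w_i$ represent $p_i$ as in Step 1, and put $\tilde p_i(\theta)=E_{\tilde S}[w_i(Z_1,Z_2)\mid\theta]$. For $z\in\R$, consider
$$w_i(Z_1,Z_2)w_i(Z_3,Z_4)\quad\text{and}\quad w_i(Z_1,Z_2)w_i(Z_3,Z_4)\prod_{t=5}^6\big(\ind\{Z_t\le z\}-G_{\theta_i}(z)\big).$$
For each of these, the expectations under $S$ and $\tilde S$ differ by at most $m^{Cm}\sqrt\rho$, where $\rho=\rho(P_S^6,P_{\tilde S}^6)$. To see this, expand into monomials and write each positive power as
$$Z_t^j=\int jx_t^{j-1}\big(\ind\{0\le x_t<Z_t\}-\ind\{Z_t\le x_t<0\}\big)\,dx_t.$$
The expectations become integrals of probabilities of sets in $\mathcal V$. These probabilities differ by at most
$$\min\{\rho,\,Ce^{-c\max_t|x_t|}\}\le C\sqrt\rho\,e^{-c\max_t|x_t|/2},$$
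and integration gives the stated bound.

Choose $C_0$ so large that this bound is at most $m^{-2}$. Conditional independence and (\ref{local}) show that $\int\tilde p_i^2d\tilde Q\ge1/2$, and that the probability measure $\nu$ proportional to $\tilde p_i^2\,d\tilde Q$ satisfies
\begin{equation}\label{conc}
\int\big(\tilde G_\theta(z)-G_{\theta_i}(z)\big)^2d\nu(\theta)\le Cm^{-2}\qquad\text{for all }z.
\end{equation}
On $[-L,L]\times[L^{-1},L]$, the map $\theta\mapsto(\tilde G_\theta(0),\tilde G_\theta(1))$ has a Lipschitz inverse, by the lower bound on $\tilde f_\eps$. Applying (\ref{conc}) at $z=0$ and $z=1$ therefore shows that $\int|\theta-\tilde\theta_i|^2d\nu\le Cm^{-2}$, where $\tilde\theta_i$ is the mean of $\nu$. A second application of (\ref{conc}) gives
\begin{equation}\label{close}
\sup_z|\tilde G_{\tilde\theta_i}(z)-G_{\theta_i}(z)|\le C/m,\qquad i=1,2,3.
\end{equation}

\medskip\noindent\textbf{Step 4: stability of the group argument.}
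Let $a_i$ and $\tilde a_i$ be the affine maps belonging to $\theta_i$ and $\tilde\theta_i$. Write $\approx$ for equality up to $O(1/m)$, uniformly on each fixed bounded set. By (\ref{close}) and the lower bound on $\tilde f_\eps$, the three maps $\tilde a_i^{-1}\circ\phi\circ a_i$ agree in this sense. Hence
$$\phi\circ(a_i\circ a_j^{-1})\approx(\tilde a_i\circ\tilde a_j^{-1})\circ\phi.$$
The relation extends to compositions of a bounded number of these maps.

The triangle $\theta_1\theta_2\theta_3$ has area at least $c$. After relabelling, $d=a_1\circ a_2^{-1}$ therefore has slope $s\in[c,1-c]$. The commutator of $d$ and $a_3\circ a_2^{-1}$ is a translation whose length $\beta$ is twice that area divided by $\sigma_2$, so $\beta\in[c,C]$. Its conjugate by $d$ is a translation of length $s\beta$. Let $\tilde d$, $\tilde s$ and $\tilde\beta$ be the corresponding map, slope and signed translation length for the $\tilde a_i$. Then
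$$\phi(d(z))\approx\tilde d(\phi(z)),\qquad\phi(z+\beta)\approx\phi(z)+\tilde\beta,\qquad\phi(z+s\beta)\approx\phi(z)+\tilde s\tilde\beta.$$
Since $\phi$ is increasing and bi-Lipschitz, $\tilde\beta\in[c,C]$ for large $m$.

Start at zero and add $s\beta$ a total of $l$ times, subtracting $\beta$ whenever the result reaches $\beta$. All points visited lie in $[0,2\beta]$, and there are $\lfloor ls\rfloor$ subtractions. The last two relations give
$$l\tilde s\tilde\beta-\lfloor ls\rfloor\tilde\beta=O(1+l/m).$$
Letting $l\to\infty$ shows that $\tilde s=s+O(1/m)$. Consequently, $u(z)=\phi(z)-z\tilde\beta/\beta$ satisfies
$$u(z+\beta)\approx u(z),\qquad u(d(z))\approx s\,u(z)+\text{const}.$$
Let $\omega$ be the oscillation of $u$ on $[0,\beta]$. By the first relation, its oscillation on any fixed bounded interval is at most $\omega+O(1/m)$. The second relation, applied on $d^{-1}([0,\beta])$, then gives $\omega\le s\omega+O(1/m)$. Hence $\omega=O(1/m)$, and on bounded sets $\phi$ is within $O(1/m)$ of an affine map. As $\phi$ fixes $0$ and $1$, it follows that $\phi\approx\id$. This proves (\ref{stab}).

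\medskip\noindent\textbf{Step 5: the estimator.}
Let $P_n$ be the empirical distribution of the first six measurements. Since $\mathcal V$ is a Vapnik--Chervonenkis class, $E_S\rho(P_n,P_S^6)\le Cn^{-1/2}$ \citep[Theorems 2.6.7 and 2.14.1]{vdVW}. The distributions $P_S^6$, $S\in\mathcal C_L$, have Lebesgue densities, so some sequence of them is dense in total variation. Let $\hat S$ be the first structure in this sequence that minimizes $\rho(P_n,P^6_{\hat S})$ up to $1/n$, and let $\hat h$ be its transformation function. Then
$$\rho(P^6_{\hat S},P_S^6)\le2\rho(P_n,P_S^6)+1/n\le n^{-1/4}$$
outside an event of probability $O(n^{-1/4})$. Apply (\ref{stab}) with $m=\lfloor\log n/(4C_0\log\log n)\rfloor$. The loss never exceeds $2LR$, so the exceptional event is negligible and the upper bound follows.\hfill$\square$

\end{document}
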